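# Transient frequency regulation of power networks under hard input limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives actuator ratings that keep selected, initially safe bus frequencies of a nonlinear swing network in a common band. The controller is a sampled model predictive command followed by a continuous-time local filter. It respects hard input limits, is inactive in a dead band, and retains the guarantees of Zhang and Cortés, whose invariance result requires soft limits. The rating of a bus is the sum of its injection range (which must cover the initial imbalance), a contribution from unprotected buses, and a closed-form inertial term. If all buses with inertia are protected, the rating ensures safety for arbitrary injections in the given ranges while the line angles respect a prescribed bound below $\pi/2$. A linear programming test is sufficient for the angles to do so forever. For any other protected set, we prove safety for constant injections and initial states in the usual energy sublevel set. Three-bus examples show that, in the small-angle limit, no smaller rating works for all networks and dead bands, and that inputs with no dead-band or sign restriction can still need half of it.

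*Key words:* Power network stability, transient frequency, input saturation, model predictive control, set invariance.

## 1 Introduction

Frequency excursions can trip generators even when the network would eventually resynchronize. Storage units and inverters react fast enough to prevent such excursions, but their power is limited, and a safety proof that ignores this limit says nothing once they saturate. We therefore ask how much power each actuator needs in order to guarantee safety.

*Literature review:* Zhang and Cortés (2021, Theorem 4.1) construct a model predictive controller (MPC) that vanishes in a dead band, preserves local asymptotic stability, and makes safe frequency intervals invariant and attractive. Invariance is proved only at buses whose input limit is soft, that is, may be exceeded by any amount. Zhang and Cortés (2019) give a Lipschitz barrier controller and bound its magnitude, for constant injections, through the energy of the whole network. Zhang and Cortés (2020) place that controller on top of a sampled MPC and leave saturation to future work, and Yuan et al. (2024) relax the stability constraint.

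Other work addresses limited inputs or bounded disturbances. Chen et al. (2021) compute robust invariant sets numerically from assume-guarantee contracts, and Lee et al. (2019) certify admissible disturbances by input-output analysis. Mo and Liu (2025) combine safety with capacity limits for a linearized, fully actuated model after a step change. Ajeyemi and Dall'Anese (2026) bound the deviation caused by clipping a barrier filter in a linear model, and Albustami et al. (2026) certify such filters by offline reachability. Dall'Anese et al. (2026) list feasibility under actuator and energy limits among the key questions for these filters. We know of no earlier explicit rating for the nonlinear network that comes with a matching lower bound.

*Statement of contribution:* We recover all conclusions of Zhang and Cortés (2021, Theorem 4.1) with a filtered version of their controller, and add well-posedness and an explicit recovery time. We then extend invariance to hard limits. For a common band of width $W$ and injection ranges that cover the initial imbalance, it suffices that the limit at each protected bus $i$ exceeds

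$$\Delta_i+H_i+Z_i .$$

Here $\Delta_i$ is the local injection range and $H_i$ accounts for the unprotected buses. The term $Z_i\le W\sqrt{M_id_i}$ depends only on $W$ and the local inertia $M_i$, damping and total susceptance $d_i$. If all buses with inertia are protected, no energy bound is needed and the injections may vary arbitrarily in their ranges, provided the line angles stay within a bound below $\pi/2$. We give a test for this proviso. Otherwise we assume constant injections and an energy bound. Finally, we show that the rating is optimal in the worst case over networks and dead bands, in the small-angle limit.

## 2 Problem statement

This section describes the network and the control requirements. We write $\|x\|_E^2=x^TEx$, use $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and use $\operatorname{proj}_{[a,b]}$ for projection onto an interval. Relations involving time derivatives hold almost everywhere.

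The network is a connected graph with bus set $\mathcal I=\{1,\dots,n\}$, $n\ge2$, and $m$ lines. It has incidence matrix $D\in\mathbb R^{m\times n}$, diagonal matrix $Y_b$ of line susceptances $b_{ij}>0$, and Laplacian $L=D^TY_bD$. Put $b_{ij}=0$ for non-neighbors, $d_i=\sum_jb_{ij}$ and $\lambda=D\theta$. The dynamics are

$$\dot\theta=\omega,\qquad M\dot\omega=-E\omega-P+p+u,\qquad P_i=\sum_jb_{ij}\sin(\theta_i-\theta_j), \tag{1}$$

where $M$ and $E$ are diagonal with $M_i\ge0$ and $E_i>0$. The set $\mathfrak G=\{i:M_i>0\}$ is nonempty, and the state is $x=(\lambda,(\omega_i)_{i\in\mathfrak G})$. The injection $p$ is measurable and locally bounded, with $p_i(t)$ in a declared, possibly unbounded, range $[p_i^-,p_i^+]$. Let $\Delta_i=p_i^+-p_i^-$ and $q=p-P$.

The input vanishes outside a set $\mathcal I^u$. Each $i\in\mathcal I^u$ has a rating $\bar u_i\in(0,\infty]$ and thresholds $\underline\omega_i^{\rm thr}<0<\bar\omega_i^{\rm thr}$. A soft limit corresponds to $\bar u_i=\infty$. The buses in a nonempty set $\mathcal I^\omega\subseteq\mathcal I^u$ are called *protected*. Each has a band $[\underline\omega_i,\bar\omega_i]$ containing its thresholds in the interior, and $\omega_i$ is *safe* when it lies in this band.

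*Input requirement:* For every $i\in\mathcal I^u$,

$$|u_i|\le\bar u_i, \tag{2a}$$

$$u_i\le0\ \text{ if }\omega_i>\underline\omega_i^{\rm thr},\qquad u_i\ge0\ \text{ if }\omega_i<\bar\omega_i^{\rm thr}. \tag{2b}$$

Condition (2b) is the stability constraint of Zhang and Cortés (2021). It forces $u_i=0$ in the *dead band* $(\underline\omega_i^{\rm thr},\bar\omega_i^{\rm thr})$.

*Frequency requirement:* Protected frequencies that start safe should remain safe, and the others should be safe from some finite time on.

*Stability requirement:* The open-loop equilibrium should remain locally asymptotically stable.

Each of the next two assumptions is in force only where it is invoked.

**Assumption 2.1** *(Constant injection).* The injection is a constant $p^*$. With $\omega^\infty=\sum_ip_i^*/\sum_iE_i$,

$$\delta\triangleq\min_{i\in\mathcal I^u}\min\{\bar\omega_i^{\rm thr}-\omega^\infty,\ \omega^\infty-\underline\omega_i^{\rm thr}\}>0 .$$

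There is $\lambda^\infty=D\theta^\infty$ with $\|\lambda^\infty\|_\infty<\pi/2$ and $P^\infty\triangleq D^TY_b\sin\lambda^\infty=p^*-\omega^\infty E\mathbf 1$.

This is the setting of the convergence statements of Zhang and Cortés (2021), with the existence of the equilibrium assumed directly.

**Assumption 2.2** *(Common band and initial balance).* All protected buses have the same band $[\underline\omega,\bar\omega]$, of width $W$, and all ranges are bounded. There is $\omega^0\in[\underline\omega,\bar\omega]^n$ such that $\omega_i^0=\omega_i(0)$ for $i\in\mathcal I^\omega\cap\mathfrak G$ and $P_i(0)+E_i\omega_i^0\in[p_i^-,p_i^+]$ for all $i$.

If the protected frequencies start safe, the last condition can always be met by enlarging the ranges. For a network that starts at an equilibrium with safe frequency, it holds when the ranges contain the pre-disturbance injections.

Given $\gamma\in(0,\pi/2)$, a solution is *$\gamma$-cohesive* on an interval if $\|\lambda(t)\|_\infty\le\gamma$ there. Our strategy is to show that safe frequencies confine the flows $P_i$, and that confined flows let limited actuators keep the frequencies safe. This is assume-guarantee reasoning in the spirit of Chen et al. (2021), with a contract that can be solved in closed form.

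## 3 Controller design and trajectory estimates

We first define the controller, then estimate its convergence rate, and finally bound the flows it produces.

### 3.1 Sampled predictive control with a local filter

At sampling instants with no finite accumulation point, one operator, or one per region, solves the convex program $Q_{cvx}$ of Zhang and Cortés (2021) using any forecast. The first input value, or zero if no solution is available, is held until the next instant. Each bus clips this value to obtain a command $\hat v_i(t)$ with

$$|\hat v_i(t)|\le\bar u_i,\qquad p_i(t)+\hat v_i(t)\in[p_i^-,p_i^+]. \tag{3}$$

We use only that $\hat v$ is measurable, locally bounded and satisfies (3). The results thus cover centralized and regional implementations alike.

The filter measures $\omega_i$, $P_i$ and $p_i$ continuously. Fix a ramp width $\sigma>0$ and gains $\kappa_i>0$. Let $\chi_i^+(s)=\operatorname{proj}_{[0,1]}((s-\bar\omega_i^{\rm thr})/\sigma)$, $\chi_i^-(s)=\operatorname{proj}_{[0,1]}((\underline\omega_i^{\rm thr}-s)/\sigma)$ and

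$$v_i(t,s)=\chi_i^+(s)\min\{\hat v_i(t),0\}+\chi_i^-(s)\max\{\hat v_i(t),0\}, \tag{4}$$

with $v_i\equiv0$ for $i\notin\mathcal I^u$. The function $v_i$ is nonincreasing in $s$. It lies between $0$ and $\hat v_i$, so it also satisfies (3). If $M_i=0$, let $\tilde\omega_i$ solve $E_i\tilde\omega_i=q_i+v_i(t,\tilde\omega_i)$.

An unprotected bus applies $u_i=v_i(t,\omega_i)$, so that $\omega_i=\tilde\omega_i$ if $M_i=0$. A protected bus with $M_i>0$ applies

$$u_i=\begin{cases}\max\Big\{-\bar u_i,\ \min\Big\{v_i,\ \dfrac{\kappa_i(\bar\omega_i-\omega_i)}{\chi_i^+(\omega_i)}+E_i\omega_i-q_i\Big\}\Big\}&\text{if }\omega_i>\bar\omega_i^{\rm thr},\\[2mm] \min\Big\{\bar u_i,\ \max\Big\{v_i,\ \dfrac{\kappa_i(\underline\omega_i-\omega_i)}{\chi_i^-(\omega_i)}+E_i\omega_i-q_i\Big\}\Big\}&\text{if }\omega_i<\underline\omega_i^{\rm thr},\\[2mm] 0&\text{otherwise,}\end{cases} \tag{5}$$

where $v_i=v_i(t,\omega_i)$. A protected bus with $M_i=0$ applies

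$$u_i=\operatorname{proj}_{[-\bar u_i,\bar u_i]}\big(E_i\operatorname{proj}_{[\underline\omega_i,\bar\omega_i]}(\tilde\omega_i)-q_i\big). \tag{6}$$

The law (5) is a saturated variant of the barrier law of Zhang and Cortés (2019), and the two-layer structure follows Zhang and Cortés (2020).

**Lemma 3.1** *(Well-posedness and conditional invariance).* The closed loop has a unique solution on $[0,\infty)$ from every initial state, and (2) holds. Let $i\in\mathcal I^\omega$, with $\omega_i(0)$ safe if $M_i>0$. Then $\omega_i$ is safe on any interval $[0,T]$ on which

$$E_i\underline\omega_i-\bar u_i\le q_i\le E_i\bar\omega_i+\bar u_i. \tag{7}$$

**Proof.** The map $s\mapsto E_is-v_i(t,s)$ is continuous and increases with slope at least $E_i$. For $M_i=0$, it follows that $\tilde\omega_i$, $u_i$ and $\omega_i=(q_i+u_i)/E_i$ are well defined, measurable in $t$ and Lipschitz in $q_i$. The two fractions in (5) tend to $+\infty$ and $-\infty$ at their thresholds, so $u_i=v_i$ near the thresholds, locally uniformly in $t$. The vector field is therefore locally Lipschitz in the state, with at most linear growth. Carathéodory's theorem, applied on successive sampling intervals, gives a unique global solution.

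Both $v_i(t,\omega_i)$ and (5) satisfy (2) by inspection. Consider (6). If $\tilde\omega_i$ is safe, then $\omega_i=\tilde\omega_i$ and $u_i=v_i(t,\omega_i)$. If $\tilde\omega_i>\bar\omega_i$, then $E_i\bar\omega_i-q_i<v_i(t,\tilde\omega_i)\le0$, so $u_i=\max\{-\bar u_i,E_i\bar\omega_i-q_i\}\le0$. Hence $\omega_i\ge\bar\omega_i$, with equality under (7). The case $\tilde\omega_i<\underline\omega_i$ is symmetric. This proves (2), and also the last claim when $M_i=0$.

If $M_i>0$ and $\omega_i>\bar\omega_i$, then (5) and (7) give

$$M_i\dot\omega_i\le\max\{q_i-E_i\omega_i-\bar u_i,\ \kappa_i(\bar\omega_i-\omega_i)/\chi_i^+(\omega_i)\}<0 .$$

So $\omega_i$ cannot rise above $\bar\omega_i$, and by symmetry it cannot fall below $\underline\omega_i$. ∎

### 3.2 Convergence rate

Under Assumption 2.1, put $e=\omega-\omega^\infty\mathbf 1$ and $V=K+U$, where

$$K=\tfrac12e^TMe,\qquad U(\lambda)=\sum_{k=1}^m[Y_b]_{k,k}\int_{\lambda_k^\infty}^{\lambda_k}(\sin s-\sin\lambda_k^\infty)\,ds .$$

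Let $\bar r=\min\{U(\lambda):\|\lambda\|_\infty=\pi/2\}$ and $\Phi(r)=\{x:\|\lambda\|_\infty\le\pi/2,\ V\le r\}$. For $0\le r<\bar r$, compactness gives $\gamma_r\triangleq\max_{\Phi(r)}\|\lambda\|_\infty<\pi/2$.

Let $\ell$ be the diameter of the graph, $\rho$ the smallest positive eigenvalue of $E^{-1}L$, and $\tau=\max_iM_i/E_i$. Let $\nu$ be the least of the numbers $M_i$, $i\in\mathfrak G$, and $E_i^2/d_i$, $i\notin\mathfrak G$. Set

$$\beta=\min\Big\{\frac1{2\tau},\ \frac{\rho\cos\gamma}4,\ \frac\delta{2\gamma\ell}\Big\}.$$

The next proof adds a cross term to the energy, a standard device used for swing networks by Weitenberg et al. (2018).

**Lemma 3.2** *(Exponential decay).* Under Assumption 2.1,

$$\dot V\le-\|e\|_E^2-\delta\|u\|_1, \tag{8}$$

and $\Phi(r)$ is invariant for $r<\bar r$. If $\|\lambda^\infty\|_\infty\le\gamma$ and the solution is $\gamma$-cohesive on $[0,\infty)$, then

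$$\tfrac\nu2\|e(t)\|_\infty^2\le V(t)\le3V(0)\exp(-2\beta t/3). \tag{9}$$

**Proof.** We have $M\dot e=-Ee-(P-P^\infty)+u$ and $\dot U=e^T(P-P^\infty)$, so $\dot V=-\|e\|_E^2+e^Tu$. By (2b), $e_iu_i\le-\delta|u_i|$, which gives (8). A solution starting in $\Phi(r)$ then cannot reach $\|\lambda\|_\infty=\pi/2$, and invariance follows.

Let $\vartheta=\theta-\theta^\infty-c(t)\mathbf 1$, with $c(t)$ chosen so that $\mathbf 1^TE\vartheta=0$. Then $\dot\vartheta$ is the $E$-orthogonal projection of $e$ onto the complement of $\mathbf 1$, so $\|\dot\vartheta\|_E\le\|e\|_E$ and $\vartheta^TE\dot\vartheta=\vartheta^TEe$. Cohesiveness and the convexity of $U$ give

$$\|\vartheta\|_\infty\le2\gamma\ell,\qquad \tfrac12\rho\cos\gamma\,\|\vartheta\|_E^2\le U\le\vartheta^T(P-P^\infty).$$

Set $X=\vartheta^TMe+\frac12\|\vartheta\|_E^2$. Since $|\vartheta^TMe|\le\frac12\|\vartheta\|_E^2+\tau K$, we have $\frac12V\le V+\beta X\le\frac32V$. Moreover,

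$$\dot X=\dot\vartheta^TMe-\vartheta^T(P-P^\infty)+\vartheta^Tu\le\tau\|e\|_E^2-U+2\gamma\ell\|u\|_1 .$$

With (8) and $\|e\|_E^2\ge2K/\tau$, this yields

$$\dot V+\beta\dot X\le-\tfrac12\|e\|_E^2-\beta U\le-\beta V\le-\tfrac23\beta(V+\beta X),$$

which proves the second inequality in (9).

Inserting the factor $\cos s\in[0,1]$ into the integrals that define $U$ gives $2U\ge\sum_k[Y_b]_{k,k}(\sin\lambda_k-\sin\lambda_k^\infty)^2$. By the Cauchy–Schwarz inequality,

$$|P_i-P_i^\infty|^2\le2d_iU. \tag{10}$$

If $M_i=0$, then $e_iu_i\le0$ implies $E_i|e_i|\le|P_i-P_i^\infty|$. If $M_i>0$, then $M_ie_i^2\le2K$. The first inequality in (9) follows. ∎

### 3.3 Bounds on angles and flows

Assumption 2.2 holds throughout this subsection. Of each pair of two-sided bounds we prove one, since the other follows by reversing the signs of all variables.

For times $s\le t$, let $w_k=\theta_k(t)-\theta_k(s)-\bar\omega(t-s)$. This is the lead that bus $k$ gains on a rotor turning at the upper safe frequency. Along a $\gamma$-cohesive solution, the mean value theorem gives

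$$P_i(t)-P_i(s)=\sum_jb_{ij}c_{ij}(w_i-w_j)\quad\text{with }c_{ij}\in[\cos\gamma,1]. \tag{11}$$

Let $\mathcal L=\mathcal I\setminus(\mathcal I^\omega\cup\mathfrak G)$ and $\psi(s)=\min\{s,s\cos\gamma\}$. A *lead vector* is an $h\in\mathbb R^n_{\ge0}$ that vanishes on $\mathcal I^\omega$ and satisfies

$$\sum_kb_{jk}\,\psi(h_j-h_k)\ge\Delta_j\qquad\text{for all }j\in\mathcal L. \tag{12}$$

Because $\psi$ is concave and piecewise linear, finding $h$ is a linear program.

This program is feasible for any prescribed nonnegative values on $\mathfrak G\setminus\mathcal I^\omega$. To see this, take $h_j=\max_{k\notin\mathcal L}h_k+C(1-\varrho^{\,l})$ for a bus $j\in\mathcal L$ at distance $l$ from $\mathcal I\setminus\mathcal L$. The left side of (12) is then at least $C\varrho^{\,l-1}(1-\varrho)(b_{\min}\cos\gamma-\varrho d_j)$, where $b_{\min}$ is the least line susceptance. It suffices to take $\varrho>0$ small and then $C$ large.

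The next lemma is related to the maximum principle for inertia-free networks with constant injections (Smith et al., 2022). It works with angle increments, which allows discontinuous injections.

**Lemma 3.3** *(Propagation of lead bounds).* Let $h$ be a lead vector and let the solution be $\gamma$-cohesive on $[0,T]$. If

$$\underline\omega(t-s)-h_k\le\theta_k(t)-\theta_k(s)\le\bar\omega(t-s)+h_k\quad\text{for }0\le s\le t\le T \tag{13}$$

holds for all $k\notin\mathcal L$, then it holds for all $k\in\mathcal I$.

**Proof.** Fix a lag $l>0$ and regard $w$ as a function of $t$, with $s=\max\{t-l,0\}$. For $j\in\mathcal L$ we have $E_j\omega_j+P_j=p_j+v_j\in[p_j^-,p_j^+]$ at all times, and $E_j\bar\omega+P_j(0)\ge p_j^-$. Hence, both for $t>l$ and for $t<l$,

$$E_j\dot w_j\le\Delta_j-\big(P_j(t)-P_j(s)\big).$$

The function $G=\max\{0,\max_{j\in\mathcal L}(w_j-h_j)\}$ is Lipschitz, with $G(0)=0$. At almost every time with $G>0$, we have $\dot G=\dot w_j$ for a maximizing $j$. Since $w_k\le h_k$ outside $\mathcal L$, this $j$ satisfies $w_j-w_k\ge h_j-h_k$ for all $k$. Thus $c_{jk}(w_j-w_k)\ge\psi(h_j-h_k)$, and (11) and (12) give $\dot G\le0$. Therefore $G\equiv0$. As $l$ is arbitrary, the upper bound in (13) follows. ∎

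We now quantify the effect of inertia. For a bus with $M_i>0$ and numbers $d,W_0>0$, let $Y$ solve

$$M_i\ddot Y+E_i\dot Y+dY=0,\qquad Y(0)=W_0,\quad\dot Y(0)=0, \tag{14}$$

and let $t_*\in(0,\infty]$ be its first zero. On $(0,t_*)$ the function $\exp(E_it/M_i)\dot Y$ decreases, so $\dot Y<0$ there.

Put $\zeta=E_i/(2\sqrt{M_id})$ and $\Omega=\sqrt{d/M_i}$. If $\zeta\ge1$, then $t_*=\infty$ and $Y,\dot Y\to0$. If $\zeta<1$, solving (14) gives $\Omega t_*=\arccos(-\zeta)/\sqrt{1-\zeta^2}$ and $\dot Y(t_*)=-W_0\Omega\exp(-\zeta\Omega t_*)$. In both cases $M_i\dot Y+E_iY\to-Z_i(d,W_0)$ as $t\to t_*$, where

$$Z_i(d,W_0)\triangleq\begin{cases}W_0\sqrt{M_id}\,\exp\Big(-\dfrac{\zeta\arccos(-\zeta)}{\sqrt{1-\zeta^2}}\Big)&\text{if }\zeta<1,\\[2mm]0&\text{if }\zeta\ge1.\end{cases} \tag{15}$$

Let $Z_i=Z_i(d_i,W)$, with $Z_i=0$ if $M_i=0$. Define

$$H_i=\sum_jb_{ij}h_j,\qquad R_i=H_i+Z_i+WM_id_i/\kappa_i .$$

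The following estimate is the key step. It holds whether or not the actuator saturates.

**Proposition 3.4** *(Confinement of flows).* Let the solution be $\gamma$-cohesive on $[0,T]$ and let (13) hold for all $k$. Suppose that $M_i=0$, or that $i\in\mathcal I^\omega$ and $\omega_i$ is safe on $[0,T]$. Then, on $[0,T]$,

$$p_i^--E_i\bar\omega-R_i\le P_i\le p_i^+-E_i\underline\omega+R_i. \tag{16}$$

**Proof.** Put $y=\bar\omega-\omega_i$ and $z=P_i-p_i^-+E_i\bar\omega$. We must show that $z\ge-R_i$.

First let $M_i=0$. By Assumption 2.2, $z(0)\ge0$. If $z(t)<0$, let $s<t$ be the last time with $z(s)=0$. On $(s,t]$ we have $E_i\tilde\omega_i\ge p_i^--P_i>E_i\bar\omega$. Hence $\omega_i\ge\bar\omega$ there, as shown for protected buses in the proof of Lemma 3.1. Thus $w_i\ge0$, and (11) and (13) give $z(t)\ge-H_i$.

Now let $M_i>0$, so that $y\in[0,W]$ and $z(0)\ge E_iy(0)$. Inside the band, (5) gives $u_i\ge\min\{v_i,\kappa_iy+E_i\omega_i-q_i\}$. Since $p_i+v_i\ge p_i^-$,

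$$M_i\dot y\le-\min\{E_iy-z,\ \kappa_iy\}. \tag{17}$$

Also $w_i=-\int_s^ty\le0$, so (11) and (13) give

$$z(t)\ge z(s)-d_i\int_s^ty-H_i\qquad\text{for }s\le t. \tag{18}$$

Take $Y$ from (14) with $d=d_i$ and $W_0=W$. Define $f_0$ on $[0,W]$ by $f_0(Y(t))=M_i\dot Y(t)+E_iY(t)$ for $t<t_*$, and $f_0(0)=-Z_i$. Then $f_0$ is continuous and $f_0(y)\le E_iy$. By (14), it is continuously differentiable on $(0,W)$, with

$$f_0'(y)=\frac{M_id_i\,y}{E_iy-f_0(y)}>0 .$$

Let $f(y)=f_0(y)-(W-y)M_id_i/\kappa_i$. This function is increasing, $f\le f_0$, and $f(0)=H_i-R_i$. It is therefore enough to prove $z\ge f(y)-H_i$.

Suppose that $z(t)<f(y(t))$. Since $z(0)\ge f(y(0))$, there is a last time $s<t$ with $z(s)=f(y(s))$. On $(s,t]$ we have $E_iy-z>E_iy-f_0(y)\ge0$. By (17), $y$ is nonincreasing there, and strictly decreasing while positive. In particular $y<W$ on $(s,t]$. While $y>0$, (17) gives

$$-\dot y\ge d_iy\,\min\Big\{\frac1{f_0'(y)},\ \frac{\kappa_i}{M_id_i}\Big\}\ge\frac{d_iy}{f'(y)} .$$

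Integration yields $d_i\int_s^ty\le f(y(s))-f(y(t))$. Substituting into (18) gives $z(t)\ge f(y(t))-H_i$. ∎

Physically, a bus at the upper edge of the band is at least as fast as all its safe neighbors, so they cannot push more power into it. They can do so only while the bus is still catching up with them, and $Z_i$ measures the overshoot accumulated during that time.

## 4 From sufficient to necessary actuator ratings

We now combine these estimates into the main result, and then show that its rating cannot be lowered in general.

### 4.1 Stability and frequency invariance with limited inputs

Let $\Pi=DL^\dagger D^TY_b$, where $L^\dagger$ is the pseudoinverse of $L$. This is the cutset projection of Jafarpour and Bullo (2019).

**Theorem 4.1** *(Control under hard input limits).* Fix $\gamma\in(0,\pi/2)$. For every command satisfying (3), system (1) with the controller of Section 3.1 has the following properties.

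(i) The solution exists for all time, is unique, and satisfies (2). If $i\in\mathcal I^\omega$, $\bar u_i=\infty$ and $\omega_i(0)$ is safe, then $\omega_i$ is always safe.

(ii) Under Assumption 2.1, each $\Phi(r)$ with $r<\bar r$ is invariant and the equilibrium is locally exponentially stable. Suppose also that $\|\lambda^\infty\|_\infty\le\gamma$ and that the solution is $\gamma$-cohesive on $[0,\infty)$, as happens if $x(0)\in\Phi(r)$ and $\gamma\ge\gamma_r$. Then $(\lambda,\omega)\to(\lambda^\infty,\omega^\infty\mathbf 1)$ and $\int_0^\infty\|u\|_1\le V(0)/\delta$. Moreover, $u=0$ and all protected frequencies are safe after

$$t_1=\frac3{2\beta}\ln\max\Big\{1,\ \frac{6V(0)}{\nu\delta^2}\Big\}.$$

For the remaining statements, let Assumption 2.2 hold and let $h$ be a lead vector. Suppose that every $i\in\mathcal I^\omega$ has

$$\bar u_i>\Delta_i+H_i+Z_i, \tag{19}$$

and choose $\kappa_i>WM_id_i/(\bar u_i-\Delta_i-H_i-Z_i)$.

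(iii) If $\mathfrak G\subseteq\mathcal I^\omega$, then for every injection in the declared ranges, all protected frequencies are safe on any interval $[0,T]$ on which the solution is $\gamma$-cohesive.

(iv) Let $\mathfrak G\subseteq\mathcal I^\omega$ and $\|\lambda(0)\|_\infty<\gamma$. Suppose that every $P\in\mathbb R^n$ that satisfies $\mathbf 1^TP=0$ and (16) for all $i$ obeys

$$\|DL^\dagger P\|_\infty<\gamma-\|\Pi\|_\infty(\gamma-\sin\gamma). \tag{20}$$

Then the solution is $\gamma$-cohesive, and all protected frequencies are safe, on $[0,\infty)$.

(v) Let $\mathcal I^\omega$ be arbitrary. Suppose that Assumption 2.1 holds, $x(0)\in\Phi(r)$ with $r<\bar r$, $\gamma\ge\gamma_r$, and $h_k\ge r/(4\delta E_k)$ for $k\in\mathfrak G\setminus\mathcal I^\omega$. Then all protected frequencies are safe on $[0,\infty)$.

**Proof.** Statement (i) follows from Lemma 3.1, since (7) is vacuous for $\bar u_i=\infty$.

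Statement (ii) follows from Lemma 3.2, since $V$ is comparable to the squared distance from the equilibrium on cohesive states. The bound on $\int\|u\|_1$ comes from integrating (8). For $t>t_1$, (9) gives $\|e\|_\infty<\delta$, so every actuated bus is inside its dead band.

We prove (iii) and (v) together. Let the solution be $\gamma$-cohesive on $[0,T]$. In case (v) this holds for every $T$. In that case, (8) also gives $\int_0^\infty e_k^2\le r/E_k$, while

$$\max\{\omega_k-\bar\omega,\ \underline\omega-\omega_k\}\le|e_k|-\delta\le e_k^2/(4\delta).$$

Hence (13) holds for $k\in\mathfrak G\setminus\mathcal I^\omega$. In case (iii) there is no such $k$.

Consider the inequalities

$$p_i^+-E_i\bar\omega-\bar u_i<P_i<p_i^--E_i\underline\omega+\bar u_i,\qquad i\in\mathcal I^\omega. \tag{21}$$

The choice of $\kappa_i$ gives $\bar u_i>\Delta_i+R_i$, so (16) implies (21). In particular, Assumption 2.2 gives (21) at time $0$. Suppose that (21) first fails at a time $T'\le T$. By continuity its nonstrict version holds on $[0,T']$, and this implies (7). By Lemma 3.1, all protected frequencies are safe on $[0,T']$, so (13) holds there for $k\in\mathcal I^\omega$. Lemma 3.3 extends (13) to all buses. Proposition 3.4 then gives (16), and hence (21), at time $T'$. This is a contradiction. Thus (21) holds on $[0,T]$, and safety follows from Lemma 3.1.

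For (iv), suppose that $T$ is the first time with $\|\lambda(T)\|_\infty=\gamma$. Every bus is protected or has no inertia. By (iii), Lemma 3.3 and Proposition 3.4, $P(T)$ satisfies (16) for all $i$, and also $\mathbf 1^TP(T)=0$. Applying $DL^\dagger$ to the identity $L\theta=P+D^TY_b(\lambda-\sin\lambda)$ gives

$$\lambda=DL^\dagger P+\Pi(\lambda-\sin\lambda).$$

Since $\|\lambda-\sin\lambda\|_\infty\le\gamma-\sin\gamma$, (20) yields $\|\lambda(T)\|_\infty<\gamma$, a contradiction. Safety now follows from (iii). ∎

Statements (i) and (ii) contain, for the filtered controller, the five conclusions of Zhang and Cortés (2021, Theorem 4.1). Statements (iii)–(v) cover the hard limits excluded there. Condition (20) amounts to $2m$ linear programs, and on a tree its right side is $\sin\gamma$. The proof also shows, through (13), that any bus with $h_j=0$ has its frequency in the band for almost all times in question, even if it has no actuator.

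**Remark 4.2** *(Size of the rating).* Let $\mathfrak G\subseteq\mathcal I^\omega$. If $\Delta_j=0$ on $\mathcal L$, then $h=0$ is a lead vector and (19) involves only $W$ and the data of bus $i$. In general, $H_i$ is the share of the load variations assigned to bus $i$. Indeed, if (12) holds with equality and $\cos\gamma$ is replaced by $1$, summing over $\mathcal L$ gives $\sum_{i\in\mathcal I^\omega}H_i=\sum_{j\in\mathcal L}\Delta_j$.

For comparison, under Assumption 2.1, (7) and (10) show that $\bar u_i\ge\sqrt{2d_ir}$ suffices on $\Phi(r)$, even with bus-dependent bands. This is an energy bound of the kind used by Zhang and Cortés (2019). It may be smaller than the rating in (v), but it grows with the energy of the entire network and requires constant injections. •

**Remark 4.3** *(Lossy lines).* The proof of (iii) uses neither an energy function nor the symmetry $c_{ij}=c_{ji}$. It therefore applies unchanged to $P_i=\sum_jb_{ij}\sin(\theta_i-\theta_j-\varphi_{ij})$, if cohesiveness is read as $|\theta_i-\theta_j-\varphi_{ij}|\le\gamma$ for all ordered pairs of neighbors. •

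### 4.2 Necessity of the rating

The next result concerns input signals. It thus also applies to centralized controllers that know the future injections.

**Theorem 4.4** *(Lower bound on the rating).* Fix a band of width $W$, thresholds for bus 1, numbers $M_1,E_1,d_1,\bar u_1>0$ and $\Delta_1,H_1\ge0$, and $\gamma\in(0,\pi/2)$ with

$$\bar u_1+H_1+W\big(E_1+\sqrt{M_1d_1}\big)<d_1\sin\gamma. \tag{22}$$

Put $d'=d_1\cos\gamma$ and $W'=\bar\omega-\underline\omega_1^{\rm thr}$. Consider either of the following cases:

(a) inputs must satisfy (2), and $\bar u_1<\Delta_1+H_1\cos^2\gamma+Z_1(d',W')$;

(b) inputs need only satisfy (2a), and $2\bar u_1<\Delta_1+H_1\cos^2\gamma+Z_1(d',W)$.

Then there are a three-bus network, an initial state, an injection and a lead vector that realize these data at bus 1, with $\mathfrak G\subseteq\mathcal I^\omega$, such that Assumption 2.2 holds and (19) holds at every other protected bus. For every measurable admissible input, $\omega_1$ leaves the band while the solution is still $\gamma$-cohesive.

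**Proof.** In case (a), let $\alpha=0$ and choose $W_0<W'$ so close to $W'$ that $\bar\omega-W_0$ lies in the dead band and the assumed inequality holds with $W_0$ in place of $W'$. In case (b), let $\alpha=\bar u_1$ and $W_0=W$. With $Z'=Z_1(d',W_0)$, both cases give

$$4\varepsilon\triangleq\Delta_1+H_1\cos^2\gamma+Z'-\alpha-\bar u_1>0 .$$

*Choice of times.* Let $Y$ solve (14) for $i=1$ and $d=d'$. Choose a finite $T_1\le t_*$ with $M_1\dot Y(T_1)+E_1Y(T_1)\le-Z'+\varepsilon$. Put $a=H_1\cos\gamma/d_1<\sin\gamma$. Let $\mu_0=0$ on $[0,T_1]$, and let $\dot\mu_0=a-\sin\mu_0$ afterwards. Then $\mu_0$ is nondecreasing and tends to $\arcsin a$. This limit is less than $\gamma$ and lies in $[a,H_1/d_1]$. Choose $T_2\ge T_1$ with $d'\mu_0(T_2)\ge H_1\cos^2\gamma-\varepsilon$, and set $T_3=T_2+2M_1W/\varepsilon$.

*Construction of the network.* Take the path 1–2–3 with $\mathcal I^u=\mathcal I^\omega=\{1,3\}$. For a large number $B$, set

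$$b_{12}=d_1,\quad b_{23}=E_2=\bar u_3=B,\quad E_3=B^2,\quad M_2=M_3=0,\quad\Delta_2=a(B+d_1),\quad\Delta_3=0 .$$

Then $h=(0,H_1/d_1,0)$ is a lead vector with $b_{12}h_2=H_1$. Bus 3 satisfies (19), because $H_3=BH_1/d_1<B$.

Start from $\theta_2=\theta_3=0$, $\theta_1=\arcsin(E_1W_0/d_1)$ and $\omega_1=\bar\omega-W_0$. Let $\omega^0=(\omega_1(0),\bar\omega,\bar\omega)$ and $p_i^-=P_i(0)+E_i\omega_i^0$. Then Assumption 2.2 holds and $p_1^-=E_1\bar\omega$. Initially $p=p^-$. The injection $p_2$ switches to $p_2^+$ at time $T_1$, and $p_1$ switches to $p_1^+$ at time $T_2$.

For every admissible input, $|\omega_3-\bar\omega|\le2/B$. With $\mu=\theta_2-\theta_3$, we also have $\omega_2-\bar\omega=a\,1_{\{t\ge T_1\}}-\sin\mu+O(1/B)$. By Gronwall's inequality, $\mu=\mu_0+O(1/B)$ and $\omega_2-\bar\omega=\dot\mu_0+O(1/B)$ on $[0,T_3]$, uniformly in the input. In particular, $|\mu|<\gamma$ for large $B$.

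Put $y=\bar\omega-\omega_1$ and $z=P_1$. Then

$$M_1\dot y=z-E_1y-(p_1-p_1^-)-u_1. \tag{23}$$

While $t\le T_3$, $y\ge0$ and $|\theta_1-\theta_2|\le\gamma$, differentiating $z=d_1\sin(\theta_1-\theta_2)$ gives

$$-d_1(y+\dot\mu_0)-\eta\le\dot z\le-d'(y+\dot\mu_0)+\eta, \tag{24}$$

where $\eta=O(1/B)$ does not depend on the input. We take $B$ so large that $\eta T_3$ is as small as needed below.

*Cohesiveness up to the exit time.* Consider an interval $[0,T]\subseteq[0,T_3]$ on which $y\in[0,W]$ and $|\theta_1-\theta_2|\le\gamma$. By (24), $z\le E_1W_0+\eta T_3$. On each maximal subinterval where $z<-\bar u_1$, let $S=(M_1d_1y^2+(z+\bar u_1)^2)^{1/2}$. This function starts at a value at most $W\sqrt{M_1d_1}$. From $M_1\dot y\le z+\bar u_1$ and (24), it satisfies $\dot S\le d_1\dot\mu_0+\eta$. Hence

$$z\ge-\bar u_1-W\sqrt{M_1d_1}-H_1-\eta T_3 .$$

By (22), $|z|<d_1\sin\gamma$ on $[0,T]$. By continuity, $\|\lambda\|_\infty<\gamma$ at every time in $[0,T_3]$ up to which $\omega_1$ has stayed safe.

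*Exit from the band.* Suppose that $y\in[0,W]$ on all of $[0,T_3]$. We first claim that $u_1\le\alpha$. This is clear in case (b). In case (a), whenever $W_0+\eta T_3/E_1<y<W'$, the bus is in its dead band and (23) gives $\dot y<0$. So $y$ never reaches $W'$, and (2b) gives $u_1\le0$.

On $[0,T_1]$ define

$$J(t)=z(T_1)-\eta T_1-\alpha+d'\int_t^{T_1}y .$$

By (24), $J\le z-\alpha$. Together with (23), this gives

$$M_1\ddot J+E_1\dot J+d'J=d'(J-z+u_1)\le0,\qquad J(0)\le E_1W_0,\qquad\dot J(0)=-d'W_0 .$$

The impulse response of the operator on the left is $-\dot Y/(d'W_0)$. Both this function and $Y$ are nonnegative on $[0,T_1]$. Variation of constants therefore gives

$$J(T_1)\le J(0)\,Y(T_1)/W_0+M_1\dot Y(T_1)\le-Z'+\varepsilon .$$

Thus $z(T_1)\le\alpha-Z'+\varepsilon+\eta T_1$. Integrating (24) from $T_1$, we obtain on $[T_2,T_3]$

$$z\le\alpha-Z'-H_1\cos^2\gamma+2\varepsilon+\eta T_3 .$$

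If $\eta T_3\le\varepsilon$, then (23) gives $M_1\dot y\le z-\Delta_1+\bar u_1\le-\varepsilon$ on that interval. Hence $y(T_3)\le-W$, a contradiction. ∎

To compare the two theorems, fix $M_1,E_1,d_1$ and multiply the band, the thresholds, $\Delta_1$, $H_1$ and $\bar u_1$ by a common factor. This leaves (19) and the inequalities in (a) and (b) unchanged, while (22) holds for any given $\gamma$ once the factor is small. Also, $Z_1(d,W_0)$ is continuous in both arguments. In this small-angle limit, every rating below $\Delta_1+H_1+Z_1$ therefore fails for some network and dead band. Every rating below half of that value fails for some network even if (2b) is dropped. These are worst-case statements, and a particular network may need less.

## 5 Example

We illustrate Theorem 4.1 by direct calculation on a star. It has $2N$ protected generators, joined to an unactuated hub with no inertia and no injection. Each generator has $M_i=0.03$, $E_i=0.05$, a line of susceptance $3$, and an arbitrary injection in $[-0.1,0.1]$. The band is $\pm0.05$ Hz, so $W=0.2\pi$ rad/s. The network starts from $\theta=\omega=0$.

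Here $h=0$ is a lead vector, $\zeta=1/12$ and $Z_i\approx0.164$. With $\kappa_i=3$ we get $R_i<0.184$, so the rating $\bar u_i=0.39$ is enough. The bounds (16) give $|P_i|<0.3<3\sin(0.11)$ at each generator, so (20) holds with $\gamma=0.11$. By Theorem 4.1(iv), all frequencies, including that of the hub, stay in the band forever, for every $N$. Using only the line capacity $|P_i|\le3$ in (7) would require a rating above $3$.

Now let half of the generators inject $0.1$ and the other half $-0.1$. Then $\bar r\le3$, and the lower bound on $U$ preceding (10) gives $V(0)\ge N/300$. The energy-based rating of Remark 4.2 is thus at least $\sqrt{N/50}$. For $N\ge900$, the initial state lies in no set $\Phi(r)$ with $r<\bar r$, so the convergence statement of Zhang and Cortés (2021) does not apply. Theorem 4.1(ii) and (iv) still give safety and exponential convergence with rating $0.39$.

## 6 Conclusions

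We have extended transient frequency invariance from soft to hard input limits for networks with a common safe band. The sufficient rating is explicit and, in the small-angle limit, optimal in the worst case over networks and dead bands. The controller also retains local stability and switches off by an explicit time when the injection is constant. We have not treated time-varying injections in the presence of unprotected generators, nor delays in the local filter, and we give no optimality guarantee for the cost of the predictive layer. These questions remain for future work.
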